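# Canonical Minimisation of Boolean Equation Systems Modulo the Lattice Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimisation of open Boolean equation systems modulo all laws that hold in every complete lattice. These include idempotence, absorption and the general laws of fixed points, but not distributivity. We show that every system, whatever its alternation, has a canonical set of node classes: the classes that occur in all equivalent systems already suffice to define it. For an alternation-free system we compute, in polynomial time, an equivalent system in standard recursive form with the least possible number of equations. The optimum holds even against equivalent systems that use alternation. With unbounded alternation, equivalence, which is the word problem for free $\mu$-lattices, is NP-complete.

## 1 Introduction

Boolean equation systems [13] encode model checking and equivalence checking problems, and they inherit the size of the state spaces involved. Reniers and Willemse [15] reduce them by taking the bisimulation quotient of a *structure graph*. For reasons of complexity, their graphs account for associativity and commutativity only. They leave absorption and distributivity aside, and they propose open systems, idempotence and weaker equivalences for further study.

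We ask how far minimisation of this kind can go. Full Boolean equivalence of open systems is coNP-hard even without recursion [5]. We therefore give up distributivity and call two nodes *equivalent* if they have the same solution in every complete lattice, for all values of the free variables. This is sound for the Boolean semantics. It covers every transformation that is justified by the lattice laws and the general properties of fixed points.

Without recursion, the problem is solved by Whitman's canonical form [18], obtained by removing absorbed subterms. Recursion invalidates that procedure. In $\mu X=X\vee a$ the disjunct $a$ lies below the other disjunct, yet it cannot be removed. Merging equivalent nodes can be unsound as well, and a smallest system may need several nodes of one equivalence class (Section 7). Nevertheless, canonical minimisation survives.

1. For every system, the classes of nodes that occur in *all* equivalent systems are exactly the classes of *one* equivalent system. That system has at most cubically many equations. It is computable in polynomial time if the number of ranks is bounded (Theorem 4.4).
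2. From an alternation-free system we compute, in polynomial time, an equivalent one whose nodes map injectively to equivalent nodes of every equivalent system, of any alternation. It therefore has the fewest equations in standard recursive form (Theorem 5.5). Thus alternation, whenever it can be eliminated modulo our equivalence, can be eliminated without adding an equation.
3. With an unbounded number of ranks, equivalence is NP-complete, and minimising the number of nodes is NP-hard (Theorem 6.1).

**Related Work.** Structure graphs are developed further in [11]. Coarser behavioural equivalences on parity games are compared in [8]. Neele and van de Pol [14] verify particular transformations of equation systems over arbitrary complete lattices.

The closest work is Santocanale's [16], which constructs free $\mu$-lattices from games and decides their word problem. The game and the composition of strategies in Section 3 are variants of those used there. We include proofs for our formulation. The hierarchies of this calculus are studied in [2, 4, 17]. To our knowledge, the three results above are new.

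Canonical minimisation is known for simulation without fairness [6], deterministic weak automata [12] and good-for-games co-Büchi automata [1]. We also borrow several techniques. Reading a system off a strategy is Maehara's method of interpolation, compare [2]. The choice of conjunctions in Section 5 follows the Guigues–Duquenne basis of implications [10]. Section 6 adapts the hardness proof for generalised parity games [7], with guards in the spirit of the synchronising games of [17].

**Outline.** Section 2 fixes the setting, and Section 3 compares structure graphs by a game. Sections 4–6 prove the three results in turn. Section 7 treats two examples, and Section 8 concludes.

## 2 Preliminaries

**Definition 2.1.** A *system* is a finite sequence of equations in *standard recursive form*,
$$\sigma X=\bigvee F\qquad\text{or}\qquad\sigma X=\bigwedge F,$$
with distinct left-hand sides. Here $\sigma\in\{\mu,\nu\}$, and $F$ is a finite, possibly empty, set of variables. Variables with an equation are *bound*, and the others are *free*. Each bound variable has a *rank* in $\mathbb N$. Ranks do not decrease along the sequence, and a rank is even exactly when the sign is $\nu$.

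The *structure graph* has the occurring variables as nodes, with an edge from $X$ to each member of $F$. A bound node is *disjunctive* or *conjunctive* according to its equation. An infinite path is *even* or *odd* according to the least rank that it visits infinitely often. A finite path is neither. A system is *alternation-free* if each strongly connected component has a single sign.

Nested right-hand sides are brought into this form by giving each compound subformula its own equation, with the rank of the equation containing it.

Over a complete lattice $L$ and an environment $\eta$, the solution is defined by $[\![\epsilon]\!]\eta=\eta$ and
$$[\![(\sigma X=f)\,\mathcal E]\!]\eta=[\![\mathcal E]\!]\big(\eta[X:=\sigma l.\,[\![f]\!]([\![\mathcal E]\!]\eta[X:=l])]\big).$$
We write $[\![x]\!]$ for the value of a node $x$. The solution is monotone in $\eta$ and satisfies every equation. Consecutive equations of one sign may be solved simultaneously, and strongly connected components may be solved bottom-up [13, 14].

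**Definition 2.2.** For nodes $x,y$ of possibly different systems, $x\sqsubseteq y$ means that $[\![x]\!]\le[\![y]\!]$ for all $L$ and $\eta$. The equivalence classes of this preorder are called *classes*. The set of classes of the nodes of $\mathcal E$ is $V(\mathcal E)$. Systems with designated root nodes are *equivalent* if their roots have the same class.

We use $\sqsubseteq$ and its strict part $\sqsubset$ for classes too. Once $L$ and $\eta$ are fixed, a class denotes an element of $L$. A class may serve as a constant in a system, by adding a disjoint copy of a system that defines it. Finite joins and meets of classes are again classes.

We rely on two known results. In every game, a player who cannot make a required choice loses.

**Fact 2.3** ([3], with $L$ itself as basis). Fix $L$ and $\eta$, and consider the following game on pairs $(x,l)$ with $l\in L$. If $x$ is free, Verifier wins iff $l\le\eta(x)$. Otherwise Verifier chooses a set $Q_z\subseteq L$ for each successor $z$ of $x$, such that $l$ lies below the right-hand side of $x$ evaluated at $z:=\bigvee Q_z$. Her opponent chooses the next pair $(z,l')$, with $l'\in Q_z$. Verifier wins an infinite play iff its path is even. Then $l\le[\![x]\!]$ iff Verifier wins from $(x,l)$.

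The order-dual game, in which Verifier wins the odd paths, characterises $[\![x]\!]\le u$.

**Fact 2.4** ([9, 19]). Finite Rabin games are determined. The Rabin player has a single positional strategy that wins from all her winning positions. Deciding whether she wins is in NP. For a fixed number of Rabin pairs, her winning positions and such a strategy are computable in polynomial time.

## 3 Comparing Structure Graphs

### 3.1 The comparison game

**Definition 3.1.** A position $(x,y)$ of the *comparison game* consists of a left and a right token, each on a node. If both are on the same free variable, the play ends and *Mediator* wins. Otherwise she selects a token that is on a bound node, and this token moves to a successor. *Spoiler* chooses the successor for a disjunctive left node or a conjunctive right node. Mediator chooses it in the other cases. She wins an infinite play iff the left path is odd or the right path is even.

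Mediator's objective is a Rabin condition, with a number of pairs linear in the number of ranks.

**Lemma 3.2.** *Mediator wins from $(x,y)$ iff $x\sqsubseteq y$.*

*Proof.* Suppose that $[\![x]\!]\not\le[\![y]\!]$ for some $L,\eta$. Spoiler follows Verifier's winning strategies from $(x,l)$ with $l=[\![x]\!]$, and in the dual game from $(y,u)$ with $u=[\![y]\!]$. He maintains $l\not\le u$, using the following consequence of Verifier's move.

> $(*)$ At a disjunctive node, some successor $z$ has an $l'\in Q_z$ with $l'\not\le u$. At a conjunctive node, every successor has one.

Right moves are handled dually. Spoiler is never stuck, and the tokens never meet on a free variable. An infinite left path is even, and an infinite right path is odd. So Spoiler wins.

Conversely, let $P$ be the set of finite plays consistent with a winning strategy of Spoiler. For $h\in P$, let $\lambda(h)$ be its longest prefix that is empty or ends in a left move. Define $\rho(h)$ likewise for right moves. Put
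$$u_q=P\setminus\{\lambda(h)\mid \rho(h)=q\}.$$
Let $L$ consist of all intersections of sets $u_q$, and let $l_p$ be the least member of $L$ containing $p$. Then $l_p\not\le u_q$ iff $(p,q)=(\lambda(h),\rho(h))$ for some $h$. For $p\in\lambda(P)$, let $x_p$ be the left node after $p$. Set $\eta(a)=\bigvee\{l_p\mid x_p=a\}$.

At $(x_p,l_p)$ with $x_p$ bound, let Verifier put $l_{h'}$ into $Q_z$ whenever $h'$ extends a play $h$ with $\lambda(h)=p$ by one left move to $z$. To see that this is legal, let $l_p\not\le u_q$, witnessed by $h$. Such an extension $h'$ exists for some $z$ if $x_p$ is disjunctive, and for every $z$ if it is conjunctive. It satisfies $l_{h'}\not\le u_q$. This suffices, because every element of $L$ is a meet of elements $u_q$.

An infinite play of this strategy comes from a play won by Spoiler, so its path is even. Hence $l_\epsilon\le[\![x]\!]$. Dually, $[\![y]\!]\le u_\epsilon$. For this we need $\eta(a)\le u_q$ when the right node after $q$ is $a$, which holds because no play in $P$ reaches $(a,a)$. Sinc $l_\epsilon\not\le u_\epsilon$, we conclude that $x\not\sqsubseteq y$. ∎

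In particular, a winning strategy of Mediator visits only positions $(x',y')$ with $x'\sqsubseteq y'$.

### 3.2 Chains and avoidable classes

A *chain* is a sequence of tokens $x_0,\dots,x_k$. Each adjacent pair, called a *link*, carries a play in which Mediator follows a winning strategy. Thus $x_0\sqsubseteq\dots\sq-subseteq x_k$ at all times.

One *step* of a chain is performed as follows. Let $j$ be least such that link $(j,j+1)$ selects its left token, and let $j=k$ if there is no such link. Then link $(j-1,j)$, if it exists, selects token $j$ too, unless all tokens are on the same free variable. Token $j$ now moves. Its successor is chosen by the strategy of link $(j-1,j)$ if its node is disjunctive, and by that of link $(j,j+1)$ if it is conjunctive. The other link records the choice as Spoiler's. If the link that should choose does not exist, the choice is supplied from outside.

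Every link is won, so an even path of one token forces an even path of its right neighbour. Likewise, an odd path forces an odd path of its left neighbour. In an infinite run, some token moves infinitely often. Hence $x_0$ has an odd path or $x_k$ has an even path. With Spoiler supplying the outside choices, a chain with $k\ge1$ is therefore a winning strategy from $(x_0,x_k)$.

**Definition 3.3.** Let $U$ be a set of classes. A strategy *avoids* $U$ if it never reaches a position whose two nodes have the same class $u\in U$. We write $x\ll_U y$ if Mediator has a winning strategy from $(x,y)$ that avoids $U$.

**Lemma 3.4.**

1. *If $x'\sqsubseteq x\ll_U y\sqsubseteq y'$, then $x'\ll_U y'$. So $\ll_U$ is a relation on classes.*
2. *If $c\ll_U c$ and $c\ll_{U'}c$, then $c\ll_{U\cup U'}c$.*
3. *If $c\in V(\mathcal H)$ and $U\cap V(\mathcal H)=\emptyset$, then $c\ll_U c$.*

*Proof.* Whenever the ends of a chain have the same class, all its tokens have that class. So a chain avoids $U$ if one of its links does, which gives (1) and (2). It also avoids $U$ if one of its tokens moves in a system without classes from $U$. For (3), use three tokens of class $c$, with the middle one in $\mathcal H$. ∎

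## 4 The Canonical Classes of a System

By Lemma 3.4(3), a class that cannot be avoided when $t$ is compared with itself occurs in every system for $t$. We now show that all other classes can be removed simultaneously.

Fix a system $\mathcal E$ with $n$ nodes and a set $U\subseteq V(\mathcal E)$. Put
$$W=\{c\in V(\mathcal E)\mid c\ll_U c\}.$$
Note that $W\cap U=\emptyset$.

### 4.1 Keeping a class between the tokens

**Definition 4.1.** The *marked game* has positions $(x,c,y)$, where $x,y$ are nodes of $\mathcal E$, $c\in W$, and $x\sqsubseteq c\sqsubseteq y$. Mediator either selects a token, as in the comparison game, or *shifts* the mark $c$ to a larger or smaller member of $W$. Her choices must lead to positions, and Spoiler's do so automatically. The winning condition is unchanged. In particular, she loses by shifting forever.

**Lemma 4.2.** *If $x$ has class $c\in W$, Mediator wins the marked game from $(x,c,x)$.*

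*Proof.* She runs a chain of $n+2$ links, each avoiding $U$, with all tokens initially on $x$. At any time, at most $n-1$ links join different classes. Hence at least three join equal classes. Such a common class belongs to $W$, as witnessed by the remainder of that link's strategy.

The token that is about to move belongs to at most two links. Before each step, Mediator can therefore put the mark on the class of a token that has its class in $W$ and does not move in this step. The old mark is still the class of a token, so the old and new marks are comparable. The mark lies between the end tokens both before and after the step. She wins because the chain does. ∎

### 4.2 From a strategy to a system

**Lemma 4.3.** *There is a system $\mathcal K$ with $V(\mathcal K)=W$ and at most $2n^3+2n$ equations.*

*Proof.* For each $c\in W$, choose a node $x_c$ of class $c$ and put $\gamma_c=(x_c,c,x_c)$. By Lemma 4.2 and Fact 2.4, one positional strategy wins from all $\gamma_c$. Let $\Gamma$ be the set of positions it reaches, and write $\gamma\to\gamma'$ for its possible moves.

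The first two blocks of $\mathcal K$, of ranks $0$ and $1$, are
$$\nu N_c=Z_{\gamma_c}\quad(c\in W),\qquad\qquad \mu M_c=Z_{\gamma_c}\quad(c\in W).$$
For $\gamma=(x,c,y)\in\Gamma$ we add the following equations.

- If $x$ and $y$ are the same free variable $a$, then $Z_\gamma=a$.
- If the strategy selects the left token or shifts downwards, then
$$Z_\gamma=N_c\wedge Z'_\gamma,\qquad Z'_\gamma=M_c\vee\bigvee_{\gamma\to\gamma'}Z_{\gamma'}.$$
- If it selects the right token or shifts upwards, then
$$Z_\gamma=M_c\vee Z'_\gamma,\qquad Z'_\gamma=N_c\wedge\bigwedge_{\gamma\to\gamma'}Z_{\gamma'}.$$

If the left token is selected at $\gamma$, then $Z_\gamma$ has rank $\mathsf{rank}(x)+2$. All other $Z$- and $Z'$-variables have one even rank, larger than all ranks used so far.

An infinite path through these variables describes a play won by Mediator. By the choice of ranks, the path is odd iff the left path of that play is odd. Consequently, if the path is even, then the right path of the play is even.

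For the moment, treat the tuples $N$ and $M$ as parameters, and write $\bar c=(c)_{c\in W}$. We claim that, for $\gamma=(x,c,y)$,

(i) $Z_\gamma\ge[\![x]\!]$ if $N=\bar c$, whatever $M$ is;

(ii) $Z_\gamma\le[\![y]\!]$ if $M=\bar c$, whatever $N$ is.

For (i), monotonicity lets us take $M=\bot$. We describe a strategy from $(x,Z_\gamma)$. If Spoiler ever chooses the constant $N_c$, Mediator wins because $x\sqsubseteq c$. She never chooses $M_c$, so otherwise the right token reaches $Z'_\gamma$. If $\gamma$ prescribes a left move, she performs it and then chooses the matching $Z_{\gamma'}$. For a downward shift she chooses $Z_{\gamma'}$ directly. For a right move or an upward shift, Spoiler chooses $Z_{\gamma'}$. At a final position she moves to $a$ and wins. In an infinite play, either the path through the $Z$-variables is even or the left path is odd. This proves (i).

For (ii), take $N=\top$ and use the mirror image of this strategy from $(Z_\gamma,y)$. In an infinite play, either the path through the $Z$-variables is odd or the right path is even.

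Now let $f(N,M)=(Z_{\gamma_c})_{c\in W}$ and $g(N)=\mu M.f(N,M)$. By (ii), $f(N,\bar c)\le\bar c$, so $g(N)\le\bar c$ for every $N$. By (i), $g(\bar c)\ge\bar c$. Thus $\bar c$ is the greatest fixed point of $g$, and the solution of $\mathcal K$ has $N=M=\bar c$.

Absorption now gives $Z_\gamma=c$. At a final position this holds because $a\sqsubseteq c\sqsubseteq a$. Moreover $Z'_\gamma=c$, since the next marks are below $c$ when $Z'_\gamma$ is disjunctive and above $c$ when it is conjunctive. Hence $V(\mathcal K)=W$. ∎

### 4.3 The canonical set

For a class $t$, define
$$C(t)=\bigcap\{V(\mathcal H)\mid t\in V(\mathcal H)\}.$$

**Theorem 4.4.** *Let $\mathcal E$ be any system with $n$ nodes, and let $t\in V(\mathcal E)$. There is a system $\mathcal K$ with $V(\mathcal K)=C(t)$ and at most $2n^3+2n$ equations. Moreover,*
$$C(t)=V(\mathcal E)\setminus\{u\mid t\ll_{\{u\}}t\}.$$
*If the number of ranks is bounded, or if $\mathcal E$ is alternation-free, then $C(t)$ and $\mathcal K$ are computable in polynomial time.*

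*Proof.* Let $U=\{u\in V(\mathcal E)\mid t\ll_{\{u\}}t\}$. By Lemma 3.4(2), $t\ll_U t$. So $t\in W=V(\mathcal K)$ for the system of Lemma 4.3, and
$$C(t)\subseteq W\subseteq V(\mathcal E)\setminus U\subseteq C(t).$$
The last inclusion is Lemma 3.4(3).

The relation $\sqsubseteq$, the sets $U$ and $W$, and the strategy for the marked game are obtained from polynomially many Rabin games of polynomial size. Avoidance is enforced by making the forbidden positions losing. Fact 2.4 gives the time bound. An alternation-free system can be given ranks $0$ and $1$ without changing the parity of any path. ∎

## 5 Minimising Alternation-Free Systems

The system of Theorem 4.4 may repeat classes and introduce alternation. For alternation-free input we now obtain the exact optimum.

Let $\mathcal E$ be alternation-free, with a root of class $t$, and put $W=C(t)$. Let $S_0$ be the set of its free variables. List the remaining strongly connected components as $S_1,\dots,S_m$, so that no edge leads to a later component. Let $\mathcal E_i$ be the subsystem on $S_0\cup\dots\cup S_i$, and put
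$$W_i=W\cap V(\mathcal E_i),\qquad T_i=W_i\setminus W_{i-1}.$$
We treat a component $S_i$ of sign $\mu$. All definitions and arguments for sign $\nu$ are order-dual.

### 5.1 Restricting a component to the canonical classes

For a conjunctive node $x\in S_i$ of class $c\in T_i$, let
$$R(x)=\{w\in W_i\mid z\sqsubseteq w\text{ for some successor }z\text{ of }x\}.$$

**Lemma 5.1.** $\bigwedge R(x)=c$.

*Proof.* Clearly $c\sqsubseteq\bigwedge R(x)$. We have $C(c)\subseteq W_i$, because both $W$ and $V(\mathcal E_i)$ are the class sets of systems containing $c$. By Theorem 4.4, there is a node $y$ of class $c$ in a system all of whose classes lie in $W_i$.

Let $x'$ be a new node defining $\bigwedge R(x)$. From $(x',y)$, Mediator copies a winning strategy for $(x,y)$ until it prescribes a left move, say to $z$. The current right node then lies above $z$, so its class belongs to $R(x)$. She moves $x'$ to that class and wins. If no left move is ever prescribed, she wins on the right. ∎

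**Lemma 5.2.** *Fix $L,\eta$, and let $(\xi_c)_{c\in W_i}$ be elements of $L$ such that*

1. *$\xi_c=c$ for $c\in W_{i-1}$;*
2. *$\xi_b\le\xi_c$ whenever $b\sqsubseteq c$;*
3. *$\bigwedge_{w\in R(x)}\xi_w\le\xi_c$ for each conjunctive $x\in S_i$ of class $c\in T_i$.*

*Then $c\le\xi_c$ for all $c\in W_i$.*

*Proof.* Let $U=V(\mathcal E_i)\setminus W$. By Theorem 4.4 and Lemma 3.4, $z\sqsubseteq w\in W_i$ implies $z\ll_U w$.

Suppose that the conclusion fails. We run a chain $x_0,\dots,x_k$ of varying length in $\mathcal E_i$, with the following invariants.

- Every link avoids $U$.
- The last token is the only one whose class, say $c$, lies in $W$.
- Token $x_0$ follows a winning strategy of Verifier from Fact 2.3, currently at $(x_0,l)$ with $l\not\le\xi_c$.

Initially the chain is a single token of a class $c\not\le\xi_c$, and $l=c$.

By the first two invariants, the classes increase strictly along the chain. So its length is bounded, and no link has finished. Since $l\le[\![x_0]\!]\le c$, condition (1) shows that $c\in T_i$. Hence the last token is in $S_i$.

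Perform a step, in which token $j$ moves. Whenever $j=0$, we use $(*)$ to update $l$ and, at a disjunctive node, to choose the successor.

*Case $j<k$.* If the new class of token $j$ lies in $W$, discard all later tokens. Condition (2) preserves the third invariant.

*Case $j=k$.* If $x_k$ is disjunctive, let $z$ be the chosen successor and put $w=c$. If it is conjunctive, use (3) to find $w\in R(x_k)$ with $l\not\le\xi_w$, and choose a successor $z\sqsubseteq w$. In both cases, after the move we have $z\sqsubseteq w$ and $l\not\le\xi_w$. If the class of $z$ lies in $W$, condition (2) restores the invariant. Otherwise append a token of class $w$, with a new link witnessing $z\ll_U w$.

This yields an infinite run. Let $j$ be the least index that moves infinitely often. A token is discarded only when an earlier token moves, so eventually token $j$ persists. Its path is even. For $j=0$ this follows from Verifier's strategy. For $j>0$ it follows because the preceding link is won while its left token has stopped.

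Consider any persistent token with an even path. All infinite paths within $S_i$ are odd, so the token eventually stays in $\mathcal E_{i-1}$. From then on it is never the last token. Its right neighbour therefore persists too, and has an even path because their link is won. Repeating this argument contradicts the bound on the length of the chain. ∎

### 5.2 Choosing the conjunctions

We define a family $\mathcal A_c$ of subsets of $W_i$ for each $c\in T_i$, treating larger classes first. For a conjunctive $x\in S_i$ of class $c$ with $c\notin R(x)$, let $A(x)$ be the least set $A\supseteq R(x)$ such that

- (a) $A$ is upward closed in $W_i$;
- (b) $A$ contains every $w\in W_{i-1}$ with $c\sqsubseteq w$;
- (c) if $c\sqsubset b\in T_i$ and some member of $\mathcal A_b$ is included in $A$, then $b\in A$.

Let $\mathcal A_c$ consist of the inclusion-minimal sets among these $A(x)$. It may be empty. Every $A\in\mathcal A_c$ contains only classes strictly above $c$, and $\bigwedge A=c$ by Lemma 5.1.

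Let $\mathcal E^+$ be the system whose $i$-th block has, for $c\in T_i$ and $A\in\mathcal A_c$, the equations
$$\mu X_c=\bigvee_{b\in W_i,\ b\sqsubset c}X_b\ \vee\bigvee_{A\in\mathcal A_c}Y_{c,A},\qquad\qquad\mu Y_{c,A}=\bigwedge_{b\in A}X_b.$$
For $b\in W_0$, the symbol $X_b$ denotes the free variable of class $b$. The blocks for $\nu$-components are dual. Each block refers only to itself and to blocks of smaller index, so $\mathcal E^+$ is alternation-free.

**Lemma 5.3.** *In $\mathcal E^+$, the nodes $X_c$ and $Y_{c,A}$ have class $c$. The nodes $X_c$ with $\mathcal A_c\neq\emptyset$ can be eliminated without changing the classes of the remaining nodes, adding nodes, or introducing alternation.*

*Proof.* We use induction on $i$. Assigning $c$ to $X_c$ and to each $Y_{c,A}$ gives a pre-fixed point of block $i$. So its least solution has $\xi_c:=[\![X_c]\!]\le c$. Conditions (1) and (2) of Lemma 5.2 follow at once.

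Condition (3) is trivial if $c\in R(x)$. Otherwise put $s=\bigwedge_{w\in R(x)}\xi_w$, so that $s\le c$ by Lemma 5.1. The set $\{w\mid s\le\xi_w\}$ contains $R(x)$ and satisfies (a)–(c). It therefore includes some $A\in\mathcal A_c$, whence $s\le\xi_c$. Lemma 5.2 now gives $\xi_c=c$, and $[\![Y_{c,A}]\!]=\bigwedge A=c$.

For the elimination, call $b\in T_i$ *composite* if $\mathcal A_b\neq\emptyset$. First delete all composite $X_b$ from the conjunctions of block $i$. We show that the block keeps the same pre-fixed points. One inclusion holds because the right-hand sides can only grow. For the other, take an old pre-fixed point, and let $s$ be the value of the shortened conjunction for $A$. We prove $s\le X_b$ for $b\in A$ by downward induction on $b$. Only composite $b$ need an argument. By (a), each $A'\in\mathcal A_b$ is included in $A$, so $s\le Y_{b,A'}\le X_b$. Thus the shortened conjunction has the same value as the original one.

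Within block $i$, a composite $X_b$ now occurs only in disjunctions. These already mention all classes below $b$, so by substitution we may replace $X_b$ by the variables $Y_{b,A}$. In later blocks, and as the root, we replace it by any one $Y_{b,A}$, which has the same solution. The equation for $X_b$ can then be dropped. ∎

Let $\mathcal E_{\min}$ be the resulting system. It has one free variable for each class in $W_0$, and $\max(1,|\mathcal A_c|)$ bound nodes for each other class $c\in W$.

### 5.3 Optimality

**Lemma 5.4.** *Every system $\mathcal H$ in which $c\in T_i$ occurs has at least $|\mathcal A_c|$ nodes of class $c$.*

*Proof.* Fix $A\in\mathcal A_c$, and consider any winning strategy from $(Y_{c,A},X_c)$ in $\mathcal E^+$. We claim that Spoiler can force it to move the right token from $X_c$ to $Y_{c,A}$ before any left move.

Until that happens, he keeps the right token on nodes $X_b$ or $Y_{b,A'}$ with $c\sqsubseteq b$ and $b\notin A$. By (b), such a $b$ lies in $T_i$. Mediator cannot move left to $X_w$ with $w\in A$, since $w\sqsubseteq b$ would contradict (a). If she moves from $X_b$ to $X_{b'}$, then $c\sqsubseteq b'\sqsubset b$, and again $b'\notin A$ by (a).

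At a node $Y_{b,A'}\neq Y_{c,A}$ we have $A'\not\subseteq A$. This follows from (c) if $b\neq c$, and from the minimality of $A$ if $b=c$. So Spoiler can choose a successor whose class is outside $A$. If this went on forever, the left path would be finite and the right path odd, and Mediator would lose. This proves the claim.

Now fix one positional strategy $\tau$ that wins from all winning positions of the comparison game between $\mathcal H$ and $\mathcal E^+$. Let $h$ be a node of $\mathcal H$ of class $c$. Apply the claim to the chain $Y_{c,A},h,X_c$, with $\tau$ on its second link.

When the right token moves from $X_c$ to $Y_{c,A}$, both ends have class $c$. So the middle token is on a node $h_A$ of class $c$. Moreover, $\tau$ chooses $Y_{c,A}$ at the position $(h_A,X_c)$. Since $\tau$ is positional, the map $A\mapsto h_A$ is injective. ∎

**Theorem 5.5.** *From an alternation-free system $\mathcal E$ one can compute, in polynomial time, an equivalent alternation-free system $\mathcal E_{\min}$ with the following property. For every system $\mathcal H$ equivalent to $\mathcal E$, of any alternation, there is a class-preserving injection from the nodes of $\mathcal E_{\min}$ to those of $\mathcal H$.*

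*In particular, $\mathcal E_{\min}$ has the fewest nodes and the fewest equations among all equivalent systems in standard recursive form. All equivalent systems with the fewest nodes have the same classes, with the same multiplicities.*

*Proof.* The order on $V(\mathcal E)$ and the set $W$ are computed as in Theorem 4.4. There is at most one set $A(x)$ for each node, and it is found by closing under (a)–(c). So the construction takes polynomial time, and it is correct by Lemma 5.3.

Every class of $W=C(t)$ occurs in $\mathcal H$, and Lemma 5.4 gives the required multiplicities. Finally, a class in $T_i$ is not the class of a free variable, since that variable would have to occur in $\mathcal E$ and the class would then lie in $W_0$. Hence bound nodes are mapped to bound nodes. ∎

**Corollary 5.6.** *If a system is equivalent to some alternation-free system, then it is equivalent to an alternation-free system with no more nodes and no more equations than it has itself.*

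## 6 The Cost of Unbounded Alternation

**Theorem 6.1.** *For systems with an unbounded number of ranks, deciding $\sqsubseteq$ and deciding equivalence are NP-complete. Computing an equivalent system with the fewest nodes is NP-hard.*

*Proof.* Membership in NP follows from Lemma 3.2 and Fact 2.4.

For hardness, take a non-empty set of non-empty clauses over $v_1,\dots,v_n$. Let $D$ range over the clauses, $\ell$ over the literals, and $i$ over the integers modulo $2$. With free variables $a_i$ and $b_{\ell,i}$, form the two systems
$$\begin{aligned}
X_i&=\bigvee_D X_{D,i}, & X_{D,i}&=a_i\wedge\bigwedge_{\ell\in D}X_{\ell,i}, & X_{\ell,i}&=b_{\ell,i}\vee X_{i+1},\\
Y_i&=\bigvee_\ell Y'_{\ell,i}, & Y'_{\ell,i}&=a_i\wedge Y_{\ell,i}, & Y_{\ell,i}&=b_{\ell,i}\vee Y_{i+1}.
\end{aligned}$$
The ranks of $(X_{\ell,i},Y_{\ell,i})$ are $(2j,2j+2)$ if $\ell=v_j$, and $(2j+1,2j+1)$ if $\ell=\neg v_j$. All other ranks are $2n+2$. The ranks determine the signs and the order of the equations.

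Evaluating over the Booleans, with exactly one free variable true or exactly one false, gives the following facts.

- No bound $Y$-node lies above $a_i$, and only $Y_{\ell,i}$ lies above $b_{\ell,i}$.
- No bound $X$-node lies below $b_{\ell,i}$, and only $X_i$ and the $X_{D,i}$ lie below $a_i$.

Consider a winning strategy from $(X_0,Y_0)$, played against a Spoiler who never chooses a free variable. By these facts, Mediator never chooses one either. She selects $X_{\ell,i}$ only when the right token is on $Y_{\ell,i}$. She selects $Y'_{\ell,i}$ only when the left token is on $X_i$ or some $X_{D,i}$.

These two kinds of selection must therefore alternate, and the play proceeds in rounds. In each round Spoiler chooses a clause, and both tokens pass through the same literal of that clause. Conversely, Mediator can play such a round with any literal of the clause, and she wins at once if Spoiler chooses a free variable.

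In an infinite sequence of rounds, let $j$ be least such that a literal of $v_j$ occurs infinitely often. If only $v_j$ does, the right path is even. If only $\neg v_j$ does, the left path is odd. If both do, the left path is even and the right path is odd.

If the clauses are satisfiable, Mediator thus wins by always choosing a literal that is true in a fixed satisfying assignment. If they are not, Spoiler maintains an assignment, chooses a clause that it falsifies, and then flips the variable of the literal played. The two literals of each variable alternate, so Mediator loses. Hence $X_0\sqsubseteq Y_0$ iff the clauses are satisfiable.

This inequality holds iff $X_0\vee Y_0$ is equivalent to $Y_0$. For minimisation, consider $Y_0\vee(X_0\wedge z)$ with $z$ fresh. It depends on $z$ iff $X_0\not\sqsubseteq Y_0$, and it always depends on $a_0$. If it does not depend on $z$, any system for it that contains $z$ becomes smaller when $z$ is replaced by $a_0$. So a system with the fewest nodes contains $z$ iff the clauses are unsatisfiable. ∎

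## 7 Application

**Example 7.1.** Take the following fragment of the channel example in [15], with $Z_0$ and $Z_1$ left free:
$$(\nu X_0=Y_0)\ (\nu X_1=Y_1)\ (\mu Y_0=(X_1\wedge Z_0)\vee Y_1)\ (\mu Y_1=(X_0\wedge Z_1)\vee Y_0).$$
Its standard recursive form has six equations. If distinct free variables are distinguished, no two nodes are bisimilar.

Both inner variables equal $(X_1\wedge Z_0)\vee(X_0\wedge Z_1)$. Thus $Z_0\vee Z_1$ bounds the solution from above, and by absorption it is a fixed point. The canonical classes of $X_0$ are $Z_0$, $Z_1$ and $Z_0\vee Z_1$, and one equation suffices. ∎

**Example 7.2.** With indices modulo $3$, consider the six equations
$$\mu X_i=a_i\vee Y_i,\qquad \mu Y_i=X_{i+1}\wedge X_{i+2}.$$
Since $Y_i\sqsubseteq X_i$, all three $Y_i$ have the class $t=X_1\wedge X_2\wedge X_3$. Over the Booleans, $t$ is the majority of $a_1,a_2,a_3$. Merging the $Y_i$ into the single equation $\mu Y=X_1\wedge X_2\wedge X_3$ would change it into their conjunction.

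From $(Y_1,Y_1)$, Spoiler can keep the right token on the odd cycle $Y_1,X_2,Y_2,X_1$. Mediator's only winning way out is to reach $(X_2,X_2)$. Hence the class of $X_2$ belongs to $C(t)$, and by symmetry so do those of $X_1$ and $X_3$. The family $\mathcal A_t$ consists of the three pairs of these classes. By Theorem 5.5, every equivalent system has at least six equations, at least three of which define $t$. ∎

## 8 Conclusions

Modulo the laws of complete lattices, every equation system has a least set of node classes, which can be found by comparing the system with itself. For alternation-free systems, this leads to an optimal minimisation in polynomial time. On that fragment, absorption and the fixed-point laws can be added to structural analysis without losing tractability.

Two limitations should be noted. Optimality is relative to equivalence in all complete lattices, so distributivity may permit further reductions over the Booleans. For systems that need alternation, Theorem 4.4 minimises the set of classes, and it does not minimise the number of equations. Whether that number can be minimised in polynomial time for a fixed number of ranks remains open.
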